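\documentclass[12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,enumerate}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Rec}{\operatorname{Rec}}
\newcommand{\id}{\mathrm{id}}

\title{Absolutely Equal Lunches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A forecaster watches a binary data stream and tries to learn the chances that govern it. Belot showed that every forecaster fails on a typical source of data. We show that, up to a relabelling of the sources, all forecasters perform identically. For any two, there is a homeomorphism of the space of sources under which the second matches the first, source by source: it has the same chance of success under each of three standard criteria, and the same distribution of long-run errors (truncated, as they must be, at one half). The homeomorphism can be made to preserve the distribution of any given number of initial bits, and it is computable if the forecasters are. Further, in suitable coordinates each forecaster's success set is the set of null sequences in the Hilbert cube. Parity of the chances of success also holds for the total variation topology.
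\end{abstract}

\keywords{Induction, Forecasting, Merging of Opinions, No-Free-Lunch Theorems, Hilbert Cube}

\maketitle

\section{Introduction}

A no-free-lunch theorem can carry either of two messages. One is that learning is hard: every method fails in many situations. The other is that all methods are on a par. Wolpert's theorems carry the second message, but they average over situations with a uniform measure, and anyone who rejects the measure may reject the conclusion.\footnote{See \cite{wolpert,wm}. For the response that one should weight situations by their simplicity instead, see \cite{lh,ehs}.} Belot \cite{belot} calls a result \emph{absolute} if it involves no such choice of measure. He gives the first message an absolute form: any method for learning from a binary data stream succeeds only on a meagre set of situations. Our aim is to give an absolute form to the second.

What would that be? In finite settings, equality of averages comes from a matching. For any two methods there is a permutation of the situations such that the second does in each permuted situation exactly as well as the first does in the original.\footnote{See \cite{svw} for the role of permutations in the finite theory.} This statement mentions no measure. In an infinite space a bare permutation tells us little, so we should ask for one that respects the structure by which success is judged to be rare or common. It should be a homeomorphism, and a computable one if the methods are computable.

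For methods that guess the next bit, such a matching is easy to find. The map from a sequence to a method's pattern of hits and misses on it is a homeomorphism of Cantor space, and we need only compose one such map with the inverse of another. Belot draws a moral of this kind, by way of Sierpi\'nski's theorem: without further structure, there is nothing to choose between the successes of an inductive extrapolator and those of a counter-inductive one \cite[\S5]{belot}.

For methods that forecast chances, parity looks much less plausible. Here Nature chooses a \emph{source}, a probability measure on sequences. Compare the forecaster that ignores the data and always announces one half, Laplace's rule of succession, and a Bayesian mixture of all computable sources. The second learns the bias of every coin. The third learns every computable source. The first learns the bias of just one coin, and learns no deterministic source at all. No recoding of data sequences can remove this last difference, since recodings take deterministic sources to deterministic sources.

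We will see that parity holds nonetheless. \emph{For any two forecasters there is a homeomorphism of the space of sources that transforms the long-run performance of the first into that of the second} (Theorem \ref{thmParity}). A single homeomorphism serves for all three of Belot's criteria of success. It preserves the exact chance of success and the distribution of the size of long-run errors, up to the threshold of one half. It can be chosen to leave the distribution of the first $N$ bits untouched, for any given $N$, and it is computable if the forecasters are. We also identify the common shape of the success sets. For each forecaster and each criterion, sources can be given coordinates in the Hilbert cube so that a source is learned just when its coordinates tend to zero (Theorem \ref{thmNormal}).

What was previously known about these sets in general is that they are dense, meagre, and of the cardinality of the continuum, and that for computable forecasters their computable parts are effectively meagre and homeomorphic to the rationals.\footnote{See \cite[\S4]{belot}. Meagreness for the strongest criterion is due to Noguchi \cite{noguchi}, who also characterizes the classes of sources that can be learned under the other two.} Such facts leave the topological type of a success set undetermined. All of them can be read off from Theorem \ref{thmNormal}.

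After the preliminaries of Section \ref{secPrelim}, we prove in Section \ref{secRelabel} an isomorphism theorem, in the spirit of Myhill's \cite{myhill}, for functions on the space of sources. The plan of that section is borrowed from the theory of absorbing sets in infinite-dimensional topology; the work lies in making it effective.\footnote{For the classical theory see \cite{vanmill,bm,dmm}. Banakh and Radul \cite{br} apply it to spaces of measures. Their results cover the measures carried by a countable dense set, and so the non-effective form of Theorem \ref{thmNormal} for a purely atomic forecaster under the strongest criterion.} Section \ref{secForecast} supplies the probabilistic ingredient. Against any forecaster, Nature can privately simulate a contest between another forecaster and another source, and then replay the errors made in that contest in slow motion. The main theorems follow. In Section \ref{subsecTV} we take up Belot's closing question about other topologies, and find that both typical failure and parity of success survive the move to total variation. Section \ref{secDiscuss} considers what does break parity.

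\section{Preliminaries}\label{secPrelim}

\subsection{Sources, Forecasters \& Records}

We follow the notation of \cite{belot}. Cantor space is $\CC$. A sequence $\sigma\in\CC$ has $n$th bit $\sigma(n)$ and $n$-bit initial segment $\sigma[n]$. A \emph{source} is a Borel probability measure on $\CC$. For a string $w$, we write $\lambda(w)$ for the probability that the source $\lambda$ produces a sequence beginning with $w$, and $\lambda(1\,|\,w)$ for the conditional probability that the next bit is 1. The space $\PP$ of sources carries the weak topology, with metric
\[ d(\lambda,\lambda')=\max_w 2^{-|w|}\,|\lambda(w)-\lambda'(w)|. \]
A \emph{forecaster} is a source $\mu$ with $\mu(w)>0$ for all $w$. A \emph{forecasting machine} is a computable forecaster.

When $\mu$ faces $\lambda$, the following are defined for $\lambda$-almost every $\sigma$:
\[
\Delta_n=\sup_{A\text{ Borel}}|\mu(A\,|\,\sigma[n])-\lambda(A\,|\,\sigma[n])|,\quad
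e_n=|\mu(1\,|\,\sigma[n])-\lambda(1\,|\,\sigma[n])|,\quad
\bar e_n=\frac1n\sum_{k<n}e_k.
\]
We say that $\mu$ \emph{strongly NC-learns}, \emph{NC-learns}, or \emph{weakly NC-learns} $\lambda$ if, respectively, $\Delta_n$, $e_n$, or $\bar e_n$ tends to zero $\lambda$-almost surely.\footnote{`NC' stands for `next chance.' The criteria come from \cite{bd}, \cite{kl}, and \cite{ls}. The condition $\bar e_n\to0$ is equivalent to the convergence of $e_n$ to zero along a set of density one, which may depend on $\sigma$.} The three corresponding sets of sources are the \emph{success sets} of $\mu$. We will keep track of a good deal more than membership in these sets.

\begin{definition}[Outcomes and Records]
The \emph{outcome} for $\mu$ against $\lambda$ on the data stream $\sigma$ is
\[ O_{\mu,\lambda}(\sigma)=\Big(\limsup_n\Delta_n,\ \min\{\tfrac12,\limsup_n e_n\},\ \min\{\tfrac12,\limsup_n\bar e_n\}\Big). \]
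The \emph{record} $\Rec_\mu(\lambda)$ is the distribution of $O_{\mu,\lambda}(\sigma)$ when $\sigma$ is drawn from $\lambda$. The three \emph{chances of success} are the probabilities that the respective coordinates of the outcome vanish.
\end{definition}

\begin{proposition}\label{propBasic}
Let $\mu$ be a forecaster and $\lambda$ a source.
\begin{enumerate}[(a)]
\item If $\kappa$ is a source with $\kappa\ll\lambda$, then $O_{\mu,\kappa}=O_{\mu,\lambda}$ holds $\kappa$-almost surely. Hence the record of a finite mixture of sources is the corresponding mixture of their records.
\item If $\mu(T)=0$, then $\Delta_n\to1$ at $\lambda$-almost every point of $T$.
\item With $\lambda$-probability one, the outcome is $(0,0,0)$ if the ratios $\lambda(\sigma[n])/\mu(\sigma[n])$ are bounded, and has first coordinate 1 if they are not.
\end{enumerate}
\end{proposition}

\begin{proof}
The theorem of Blackwell and Dubins \cite{bd} says that if $\kappa\ll\lambda$, then $\kappa$-almost surely $\sup_A|\kappa(A\,|\,\sigma[n])-\lambda(A\,|\,\sigma[n])|\to0$. This gives (a). For (b), note that $\Delta_n\geq\lambda(T\,|\,\sigma[n])$ and apply L\'evy's zero-one law. For (c), let $T$ be the set where the ratios are unbounded. By the martingale form of the Lebesgue decomposition \cite[\S4.3]{durrett}, $\mu(T)=0$ and the restriction of $\lambda$ to the complement of $T$ is absolutely continuous with respect to $\mu$. Apply (b) on $T$, and (a) and the Blackwell--Dubins theorem off $T$.
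\end{proof}

\subsection{Z-Sets \& Effectively Closed Sets}

The \emph{Hilbert cube} $Q$ is the space of sequences $(x_i)_{i\geq1}$ in $[-1,1]$, with metric $d(x,y)=\max_i2^{-i}|x_i-y_i|$. In both $\PP$ and $Q$, balls are convex. For maps we also write $d$ for the uniform distance. The homeomorphisms between two compact metric spaces are complete under the metric $D(h,k)=d(h,k)+d(h^{-1},k^{-1})$.

A closed subset $K$ of a compact metric space is a \emph{Z-set} if the identity is a uniform limit of continuous maps whose ranges miss $K$. Z-sets are nowhere dense. They are preserved by homeomorphisms of the ambient spaces and by passage to closed subsets. They are also preserved by finite unions: follow a map that misses the first set by a map, much nearer the identity, that misses the second.

The spaces $\PP$, $Q$, $\CC$, and $[0,1]$ are computably compact, as are their products and their spaces of probability measures. A subset of such a space is \emph{effectively closed} if its complement is a computably enumerable union of rational open balls. We use the following standard facts, all of which hold uniformly.\footnote{See \cite{dm}, and \cite{hr} for measures.}
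\begin{enumerate}[(i)]
\item Effectively closed sets are preserved by finite unions and by images and preimages under computable maps. A function with an effectively closed graph is computable on its domain. So the inverse of a computable homeomorphism is computable.
\item Computable maps have computable moduli of continuity. If $K$ is effectively closed and $\phi$ is a computable real function, then `$\phi<0$ throughout $K$' is semi-decidable.
\item The integral of a computable function is computable from the measure, and the probability of an effectively closed set is upper semi-computable from it.
\item For each effectively closed $K$ there is a computable function $\rho_K$, with values in $[0,1]$, that vanishes exactly on $K$ and satisfies $\rho_K(x)\leq d(x,K)$.\footnote{If the complement of $K$ is the union of the balls with centres $c_i$ and radii $r_i\in[0,1]$, take $\rho_K(x)=\sum_{i\geq1}2^{-i}\max\{0,r_i-d(x,c_i)\}$.}
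\end{enumerate}

All of our arguments relativize, and any two forecasters are computable from some oracle. So until Section \ref{subsecTV} we give proofs only for forecasting machines. The results for arbitrary forecasters follow on reading `computable' as `computable from the oracle.'

\section{Relabelling}\label{secRelabel}

Our goal here is a sufficient condition for two functions on $\PP$ or $Q$ to differ by a computable homeomorphism. We first need effective versions of two classical theorems.

\subsection{Coordinates for Sources}

Keller \cite{keller} proved that every infinite-dimensional compact convex subset of Hilbert space is homeomorphic to $Q$. His argument can be carried out effectively for $\PP$.

\begin{proposition}\label{propKeller}
There is a computable homeomorphism from $\PP$ onto $Q$.
\end{proposition}

\begin{proof}
List the strings $w_1,w_2,\ldots$ in order of length and identify $\lambda$ with the point of $Q$ whose $i$th coordinate is $\lambda(w_i1)-2^{-|w_i|-1}$. Let $X$ be either this copy of $\PP$ or $Q$ itself, and let $\pi_n$ be the projection onto the first $n$ coordinates. Then $X$ is convex and effectively closed, has a computable dense sequence, and contains 0. Further, 0 is interior to each $\pi_nX$. (In the case of $\PP$, the origin is the fair coin, and finitely many of its coordinates can be perturbed slightly in any way we please.)

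Put $\|x\|=(\sum_i4^{-i}x_i^2)^{1/2}$ and $p(y)=\inf\{t>0:y\in tX\}$. The map $x\mapsto x/(1+\|x\|)$ is a computable homeomorphism from $X$ onto
\[ X'=\{y:\tau(y)\leq1\},\qquad\text{where }\tau(y)=p(y)+\|y\|. \]
This set is convex and contains $\frac12X$, so $X_n:=\pi_nX'$ is a convex body with 0 in its interior. If $y,z\in X'$ are distinct, then $\tau(\frac12(y+z))<1$: either the triangle inequality for $\|\cdot\|$ is strict, or one point is $t$ times the other for some $t\in[0,1)$. And if $\tau(y)<1$, then $\pi_ny$ is interior to $X_n$. So exactly one point of $X'$ lies above each boundary point of $X_n$.

The fibre of $X_{n+1}$ above $v\in X_n$ is an interval $[a_n(v),b_n(v)]$. If $v$ is a boundary point, this interval is a singleton. If $v$ is an interior point (as we take the sole point of $X_0$ to be), then the interval is non-degenerate and only its endpoints lie on the boundary of $X_{n+1}$. The interior of $X_{n+1}$ is effectively open, being the union of the interiors of the simplices spanned by a computable dense sequence. The graph of $b_n$ consists of the $(v,y)\in X_{n+1}$ such that no $(v,y')$ with rational $y'>y$ is interior. It is therefore effectively closed, so $b_n$ is computable. Likewise for $a_n$.

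Define a computable surjection $\Theta_X:Q\to X'$ by letting $\Theta_X(t)=y$, where
\[ y_{n+1}=\tfrac12(1-t_{n+1})\,a_n(y_1,\ldots,y_n)+\tfrac12(1+t_{n+1})\,b_n(y_1,\ldots,y_n). \]
By the description of the fibres, distinct $t$ and $t'$ have the same image just when they agree up to and including some coordinate equal to $\pm1$. This condition does not depend on $X$. So $\{(\Theta_\PP(t),\Theta_Q(t)):t\in Q\}$ is the graph of a bijection between the two sets $X'$. Being effectively closed, it is the graph of a computable homeomorphism.
\end{proof}

\subsection{Moving Z-Sets}

Classically, a homeomorphism between Z-sets in $Q$ that is near the identity extends to a homeomorphism of $Q$ that is near the identity.\footnote{The extension theorem goes back to Anderson \cite{anderson}; see \cite{vanmill}. The device, used below, of copying a point into spare coordinates before moving it is Klee's \cite{klee}.} To compute an extension we need a supply of approximate solutions that can be searched.

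Let $\Gamma$ be the group of homeomorphisms of $Q$ that act on finitely many coordinates by a piecewise linear map with rational data and leave the rest alone. It can be effectively listed. Let $\overline\Gamma$ be the set of homeomorphisms that are uniform limits of members of $\Gamma$. This set is closed under composition.

A \emph{slide} replaces a single coordinate $x_i$ by $\phi(x)$, where $\phi$ is a continuous function of finitely many coordinates and, as a function of $x_i$, is an increasing homeomorphism of $[-1,1]$. Every slide is in $\overline\Gamma$. To see this, approximate $\phi$ by rationals on a fine grid, keeping the values $\pm1$ and the strict increase in $x_i$, and interpolate linearly on the standard triangulation of the grid. Each simplex has an edge parallel to the $i$th axis, so the interpolant is strictly increasing in $x_i$.

\begin{proposition}\label{propApprox}
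Let $K\subset Q$ be a Z-set, let $\phi:K\to Q$ be continuous with $d(\phi,\id)<\varepsilon$ on $K$, and let $\eta>0$. Then some $k\in\Gamma$ has $d(k,\id)<\varepsilon$ on $Q$ and $d(k,\phi)<\eta$ on $K$.
\end{proposition}

\begin{proof}
Call a compact set \emph{movable} if, for each $r$, there are members of $\overline\Gamma$ arbitrarily near the identity that carry it into $\{x:|x_1|,\ldots,|x_r|<1\}$.

\emph{Step 1: the conclusion holds for every movable $K$.} By Tietze's theorem, applied to the coordinates of $\phi(x)-x$ and followed by truncation, $\phi$ extends to $Q$ with $d(\phi,\id)<\varepsilon$. Since $\eta$ is arbitrary, we may pass to a uniform approximation and assume that
\[ \phi(x)=(\gamma(x_1,\ldots,x_n),x_{n+1},x_{n+2},\ldots), \]
where $\gamma$ takes values in $(-1,1)^n$ and $2^{-n}<\min\{\varepsilon,\eta\}$. Suppose that $K'$ is a compact set on which $|x_1|,\ldots,|x_{2n}|\leq c$, where $0<c<1$. We will find $k'\in\overline\Gamma$ with
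\begin{equation}\label{eqKlee}
d(k',\id)\leq\max\{d(\phi,\id),2^{-n}\}\ \text{ on }Q,\qquad d(k',\phi)\leq2^{-n}\ \text{ on }K'.
\end{equation}
This is enough. The bounds do not depend on $K'$, so we can take $K'=k_0(K)$ with $k_0\in\overline\Gamma$ very near the identity, and approximate $k'\circ k_0$ by a member of $\Gamma$.

Write $[t]$ for the point of $[-c,c]$ nearest to $t$, and let $0<\delta<1-c$. For $a,b\in(-1,1)$, let $\ell_{a,b}$ be the increasing homeomorphism of $[-1,1]$ that sends $a$ to $b$ and is affine on either side of $a$. It moves no point by more than $|a-b|$. The map $k'$ consists of two rounds of slides. First, for each $i\leq n$, slide coordinate $n+i$ by the piecewise linear map that sends $\pm c$ to $[x_i]\pm\delta$. Second, put $y=([x_{n+1}],\ldots,[x_{2n}])$, using the new values, and for each $i\leq n$ slide $x_i$ to $\ell_{y_i,\gamma_i(y)}(x_i)$.

Coordinate $i\leq n$ moves by at most $|y_i-\gamma_i(y)|\leq2^id(\phi,\id)$, and later coordinates contribute at most $2^{-n}$ to any distance. This gives the first half of (\ref{eqKlee}). For $x\in K'$ we have $|y_i-x_i|\leq\delta$. So as $\delta\to0$, the first $n$ coordinates of $k'(x)$ tend to $\gamma(x_1,\ldots,x_n)$ uniformly on $K'$. This gives the second half for small $\delta$.

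\emph{Step 2: each face $\{x:x_i=\pm1\}$ is movable.} Consider the face $x_i=1$, the other being symmetric. Take $m>\max\{i,r\}$ large and $\delta$ small and rational. In the square with coordinates $(x_i,x_m)$, consider the strip $x_i\geq1-\delta$. Choose a rational piecewise linear homeomorphism of the boundary of the strip that fixes the side $x_i=1-\delta$ pointwise and carries the side $x_i=1$ into the interior of the side $x_m=1$. Extend it to the strip by coning, and elsewhere by the identity. The image of our face now has $|x_i|<1$ and $x_m=1$. Next, for each $l\leq r$ other than $i$, apply a rational piecewise linear homeomorphism of the $(x_l,x_m)$ square, near the identity, that carries the side $x_m=1$ into its own interior. The only coordinate to have moved far is $x_m$, whose weight is $2^{-m}$.

\emph{Step 3: each Z-set $K$ is movable.} Let $W$ be a face, and take a map near the identity whose range misses $K$. By Steps 1 and 2, some $k\in\Gamma$ near the identity approximates this map on $W$ so well that $k(W)$ misses $K$. Then $k^{-1}(K)$ is a Z-set that misses $W$. Treat the first $2r$ faces in turn, making each move too small to undo the earlier ones.
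\end{proof}

For the rest of this section, each of $X$ and $Y$ is either $\PP$ or $Q$.

\begin{proposition}\label{propExact}
From a rational $\varepsilon>0$ we can compute a rational $\delta>0$ with the following property. Let $K\subset X$ be effectively closed, and let $\iota_0,\iota_1:X\to Y$ be computable injections such that $\iota_0(K)$ and $\iota_1(K)$ are Z-sets and $d(\iota_0,\iota_1)<\delta$ on $K$. Then from these data we can compute a homeomorphism $k$ of $Y$ with $d(k,\id)<\varepsilon$ and with $k\circ\iota_0=\iota_1$ on $K$.
\end{proposition}

\begin{proof}
By Proposition \ref{propKeller} it suffices to treat $Y=Q$, where we take $\delta=\varepsilon/3$. We move the two copies of $K$ towards each other in turns. Write $\iota_n$ for $\iota_0$ or $\iota_1$ according to the parity of $n$. Starting from $k_0=k_1=\id$ and $r_0=\delta$, we construct $k_n\in\Gamma$ and rational $r_n>0$ such that
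\[ d(k_n\iota_n,\,k_{n+1}\iota_{n+1})<r_n\quad\text{on }K. \]
Given $k_n$, $k_{n+1}$, and $r_n$, compute $r_{n+1}\leq r_n/2$ so small that every homeomorphism $c$ with $d(c,\id)<r_{n+1}$ has $D(ck_{n+1},k_{n+1})<2^{-n}$. Apply Proposition \ref{propApprox} to the Z-set $k_n\iota_n(K)$ and the map $k_{n+1}\iota_{n+1}(k_n\iota_n)^{-1}$. It tells us that some $c_n\in\Gamma$ has
\[ d(c_n,\id)<r_n\ \text{ on }Q,\qquad d(c_nk_n\iota_n,\,k_{n+1}\iota_{n+1})<r_{n+1}\ \text{ on }K. \]
These conditions are semi-decidable, so a search finds such a $c_n$. Set $k_{n+2}=c_nk_n$.

For $n\geq1$ we have $D(k_{n+2},k_n)<2^{1-n}$. So the even and odd terms converge to computable homeomorphisms $a$ and $b$, and $a\iota_0=b\iota_1$ on $K$. Take $k=b^{-1}a$. Then $d(k,\id)\leq\sum_nr_n\leq2\delta$.
\end{proof}

\subsection{Back \& Forth}

Fix a set of labels with a distinguished member $*$. A \emph{labelling} of $X$ is any function from $X$ to this set. No continuity or computability is required of it.

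\begin{definition}[Thinness]
A labelling $f$ is \emph{thin} if $\{x:f(x)\neq*\}$ is covered by a uniformly effectively closed sequence of Z-sets.
\end{definition}

\begin{definition}[Imitation]\label{defImitate}
A labelling $g$ of $Y$ \emph{imitates} a labelling $f$ of $X$ if there are convex sets $M(x)\subset Y$, for $x\in X$, and uniformly computable maps $G_n:Y\times X\to Y$ such that:
\begin{enumerate}[(i)]
\item $G_n(y,x)\in M(x)$ and $d(G_n(y,x),y)\leq2^{-n}$;
\item $g$ takes the constant value $f(x)$ on $M(x)$;
\item the sets $M(x)$ are pairwise disjoint;
\item the identity on $Y$ is a uniform limit of continuous maps whose ranges miss every $M(x)$.
\end{enumerate}
\end{definition}

\noindent In our applications, $G_n(y,x)$ behaves like $y$ for $n$ steps and then turns to reproducing the label of $x$, while also spelling out $x$ itself.

\begin{proposition}\label{propIso}
If $f$ and $g$ are thin labellings of $X$ and $Y$, and each imitates the other, then there is a computable homeomorphism $h:X\to Y$ with $g\circ h=f$.
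\end{proposition}

\begin{proof}
We begin with an extension step. Suppose we are given a computable homeomorphism $h:X\to Y$, effectively closed Z-sets $K\subseteq K'$ in $X$ with $g\circ h=f$ on $K$, and a rational $\varepsilon>0$. We claim that we can compute a homeomorphism $h'$ with $h'=h$ on $K$, with $g\circ h'=f$ on $K'$, and with $D(h,h')<\varepsilon$.

Compute $\delta\leq\frac12$ so small that the homeomorphisms $k$ supplied by Proposition \ref{propExact} satisfy $D(kh,h)<\varepsilon$. Put $r(x)=\delta\,\rho_{h(K)}(h(x))$. Define $\iota(x)=h(x)$ for $x\in K$, and otherwise
\[ \iota(x)=\sum_n\max\{0,1-|t-n|\}\;G_n(h(x),x),\qquad\text{where }t=1/r(x)\geq2. \]
This is a convex combination of at most two terms, each of which has $2^{-n}<2^{1-t}\leq1/t$. So for $x\notin K$,
\begin{equation}\label{eqNear}
\iota(x)\in M(x)\quad\text{and}\quad d(\iota(x),h(x))<r(x)\leq\min\{\delta,\,d(h(x),h(K))\}.
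\end{equation}
The map $\iota$ is computable. To evaluate it to within $\eta$, test $r(x)<\eta$ and $r(x)>0$ in parallel, and use $h(x)$ or the displayed sum according to which test succeeds first. By (ii), $g\circ\iota=f$ everywhere. The map $\iota$ is injective on $K$, is injective off $K$ by (iii), and by (\ref{eqNear}) sends no point outside $K$ into $h(K)$. So it is injective. Its range is a Z-set: follow a map near the identity that misses $h(K)$ by one of the maps in (iv), chosen much nearer the identity. Proposition \ref{propExact} now gives $k$ with $kh=\iota$ on $K'$, and $h'=kh$ is as claimed.

By symmetry, the same step is available for $h^{-1}$. Let $(A_n)$ and $(B_n)$ witness the thinness of $f$ and $g$. Start with $K=\varnothing$ and any computable homeomorphism, as provided by Proposition \ref{propKeller}. At stage $n$, take two steps, each with $\varepsilon=2^{-n}$. First enlarge $K$ to $K\cup A_n$. Then, working with the inverse, enlarge the image of $K$ to include $B_n$, and let the new $K$ be the preimage of the enlarged set under the new homeomorphism.

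The homeomorphisms converge effectively in the metric $D$. Their limit $h$ is a computable homeomorphism that agrees with each of them on the corresponding set $K$. So $g(h(x))=f(x)$ whenever $x$ lies in some $A_n$ or $h(x)$ lies in some $B_n$. For all other $x$, both sides equal $*$.
\end{proof}

\section{Forecasting}\label{secForecast}

We now regard $\Rec_\mu$ as a labelling of $\PP$. The label $*$ is the worst possible record, the point mass at $(1,\frac12,\frac12)$. We have to show that these labellings are thin and that they imitate one another.

\subsection{Scripts}

The next definition isolates what Nature needs to know about a contest in order to re-stage it.

\begin{definition}[Scripts]
Let $X$ be $\PP$ or $Q$. A \emph{script} on $X$ consists of a computably compact space $\Omega$; a computable assignment of a probability measure $\theta_x$ on $\Omega$ to each $x\in X$; uniformly effectively closed sets $F_1\subseteq F_2\subseteq\cdots$ in $\Omega$; and uniformly computable functions $p_N,q_N:\Omega\to[0,\frac12]$. For $\omega\in\Omega$ we put
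\[
o(\omega)=\begin{cases}(0,0,0)&\text{if }\omega\in\bigcup_NF_N,\\
\big(1,\ \limsup_N\max\{p_N(\omega),q_N(\omega)\},\ \limsup_Nq_N(\omega)\big)&\text{otherwise.}\end{cases}
\]
The labelling that sends $x$ to the distribution of $o$ under $\theta_x$ is said to be \emph{scripted}.
\end{definition}

\begin{proposition}\label{propScript}
For each forecasting machine $\mu$, the labelling $\Rec_\mu$ is scripted and thin.
\end{proposition}

\begin{proof}
Let $\Omega$ consist of the pairs $(\sigma,s)$ with $\sigma\in\CC$ and $s=(s_n)_{n\geq0}$ a sequence in $[0,1]$. Let $\theta_\lambda$ be the distribution of $(\sigma,s)$ when $\sigma$ is drawn from $\lambda$ and $s_n=\lambda(1\,|\,\sigma[n])$. If $\Phi$ is a computable function of $\sigma[M]$ and $s_0,\ldots,s_{M-1}$ with $|\Phi|\leq1$, then
\[ \int\Phi\,d\theta_\lambda=\sum_{|w|=M}\lambda(w)\,\Phi\big(w,\lambda(1\,|\,w[0]),\ldots,\lambda(1\,|\,w[M-1])\big). \]
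Each term is bounded in absolute value by $\lambda(w)$ and can be computed when $\lambda(w)>0$, so it is computable on all of $\PP$. Hence $\lambda\mapsto\theta_\lambda$ is computable.

Read $s_n$ in place of $\lambda(1\,|\,\sigma[n])$, and the corresponding product of factors $s_k$ and $1-s_k$ in place of $\lambda(\sigma[n])$. Then $e_n$, $\bar e_n$, and $\lambda(\sigma[n])/\mu(\sigma[n])$ become computable functions on $\Omega$. Let $F_N$ be the set where all these ratios are at most $N$, and put $p_N=\min\{\frac12,e_N\}$ and $q_N=\min\{\frac12,\bar e_N\}$. Since $\limsup q_N\leq\limsup p_N$, Proposition \ref{propBasic}(c) shows that this script yields $\Rec_\mu$.

For thinness, consider the uniformly effectively closed sets
\[ A_N=\Big\{\lambda:\int\big(\tfrac12-\max_{N\leq n\leq M}q_n\big)\,d\theta_\lambda\geq\tfrac1N\ \text{ for all }M\geq N\Big\}. \]
By monotone convergence, $\lambda$ lies in some $A_N$ just when $\limsup q_n<\frac12$ with positive probability, that is, just when $\Rec_\mu(\lambda)\neq*$. Now send $\lambda$ to the source that agrees with it for $n$ bits and thereafter always produces the bit that $\mu$ considers less likely (0 in case of a tie). This map is continuous and within $2^{-n}$ of the identity. Every source in its range has $e_k\geq\frac12$ for $k\geq n$, and so has record $*$. Thus each $A_N$ is a Z-set.
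\end{proof}

For the re-staging we fix three devices.

\emph{Switches.} Let $\psi_0,\psi_1,\ldots:[0,1]\to[0,1]$ be uniformly computable, with $\psi_i=1$ on $[2^{-i-1},2^{-i}]$ and $\psi_i=0$ outside $[2^{-i-2},2^{-i+1}]$. Let $F$ be effectively closed. If $\omega\in F$, then all of the numbers $\psi_i(\rho_F(\omega))$ vanish. If $\omega\notin F$, then all but finitely many vanish and at least one equals 1.

\emph{Signatures.} Let $c_1,c_2,\ldots:X\to[0,1]$ be a computable list in which each coordinate function occurs infinitely often. The coordinate functions are $\lambda\mapsto\lambda(w)$ for $\PP$ and $x\mapsto\frac12(1+x_i)$ for $Q$. Any tail of the sequence $(c_j(x))$ determines $x$.

\emph{A calendar.} Divide the times $0,1,2,\ldots$ into consecutive intervals
\[ \{t_1\},\ I_1,\ J_1,\ \{t_2\},\ I_2,\ J_2,\ \ldots\qquad\text{with }|I_j|=j^3\text{ and }|J_j|=j\cdot\min J_j. \]
At its end, $J_j$ makes up a fraction $j/(j+1)$ of all the time so far. Since $t_j\geq j!$ for $j\geq2$, the times outside $\bigcup_jJ_j$ have density zero.

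\begin{proposition}\label{propImitate}
For each forecasting machine $\nu$, the labelling $\Rec_\nu$ imitates every scripted labelling.
\end{proposition}

\begin{proof}
\emph{Perturbing $\nu$.} For each string $v$, compute a sign $u(v)=\pm1$ such that
\[ u(v)\big(\nu(1\,|\,v)-\tfrac12\big)<2^{-|v|-1}. \]
For a string $w$ and a sequence $a=(a_n)_{n\geq0}$ in $[0,\frac12]$, let $\nu^{w,a}$ be the source that surely begins with $w$ and that, after any $v$ extending or equal to $w$, produces a 1 with chance
\[ \nu(1\,|\,v)+(1-2^{-|v|})\,u(v)\,a_{|v|}. \]
By the choice of $u$, this number lies strictly between 0 and 1.

\emph{Following the script.} Let a script on $X$ be given. Computably list all pairs $(N,i)$ without repetition as $(N_j,i_j)$, $j\geq1$. Define functions on $\Omega$ by
\[ z_j=\psi_{i_j}\circ\rho_{F_{N_j}},\qquad\alpha_j=z_j\max\{p_{N_j},q_{N_j},\tfrac1{2j}\},\qquad\beta_j=z_j\,q_{N_j}. \]
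Thus $0\leq\beta_j\leq\alpha_j\leq\frac12$. If $\omega\in\bigcup_NF_N$, then $z_j$, and with it $\alpha_j$ and $\beta_j$, vanishes for all large $j$. Otherwise, for each $N$ only finitely many $j$ with $N_j=N$ have $z_j\neq0$, and at least one has $z_j=1$. In that case $\limsup j\alpha_j\geq\frac12$. In both cases, the last two coordinates of $o(\omega)$ are $\limsup\alpha_j$ and $\limsup\beta_j$.

Let $a_n(x,\omega)$ be $2^{-j}c_j(x)$ for $n=t_j$, be $\alpha_j(\omega)$ for $n\in I_j$, and be $\beta_j(\omega)$ for $n\in J_j$. Set
\[ R_w(x)=\int\nu^{w,a(x,\omega)}\,d\theta_x(\omega). \]
This source is computable from $w$ and $x$. We claim that its record against $\nu$ is the distribution of $o$ under $\theta_x$. Write $\kappa=R_w(x)$. Draw $\omega$ from $\theta_x$ and then $\sigma$ from $\nu^{w,a(x,\omega)}$, so that $\sigma$ has distribution $\kappa$. It suffices to show that
\begin{equation}\label{eqOutcome}
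O_{\nu,\kappa}(\sigma)=o(\omega)\quad\text{almost surely.}
\end{equation}
This needs proof because $\omega$ is hidden: the chances that $\nu$ is asked to learn are those of the mixture $\kappa$.

\emph{The errors are at least as large as scripted.} For an interval $I$ of times, put
\[ S_I(\sigma)=\frac1{|I|}\sum_{n\in I}u(\sigma[n])\big(\sigma(n+1)-\nu(1\,|\,\sigma[n])\big). \]
For any source $\lambda$, it is $\lambda$-almost surely the case that, for $I=I_j$ and $I=J_j$,
\begin{equation}\label{eqAzuma}
S_I(\sigma)=\frac1{|I|}\sum_{n\in I}u(\sigma[n])\big(\lambda(1\,|\,\sigma[n])-\nu(1\,|\,\sigma[n])\big)+r_I,\qquad\text{where }j\,r_I\to0.
\end{equation}
Indeed, $r_I$ is an average of at least $j^3$ martingale differences bounded by 1. By the Azuma--Hoeffding inequality, $|r_I|>\varepsilon/j$ has probability at most $2\exp(-\varepsilon^2j/2)$, and the Borel--Cantelli lemma applies.

We use (\ref{eqAzuma}) three times. Taking $\lambda=\nu^{w,a(x,\omega)}$ shows that almost surely
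\[ j(S_{I_j}-\alpha_j)\to0\quad\text{and}\quad j(S_{J_j}-\beta_j)\to0. \]
Taking $\lambda=\kappa$ shows that, up to a vanishing term, $S_I$ is almost surely at most the average over $I$ of the errors $e_n$ of $\nu$ against $\kappa$. Hence $\limsup e_n\geq\limsup\alpha_j$. Looking at the ends of the intervals $J_j$, we also get $\limsup\bar e_n\geq\limsup\beta_j$. Finally, taking $\lambda=\nu$ shows that $T=\{\sigma:\limsup jS_{I_j}>0\}$ is $\nu$-null. If $\omega\notin\bigcup_NF_N$, then almost surely $\sigma\in T$, and so $\Delta_n\to1$ by Proposition \ref{propBasic}(b). Thus $O_{\nu,\kappa}(\sigma)\geq o(\omega)$ in each coordinate, almost surely.

\emph{The errors are no larger than scripted.} For rationals $\alpha\geq\beta\geq0$ and an integer $j_0$, let
\[ U=\{\omega:\alpha_j(\omega)\leq\alpha\text{ and }\beta_j(\omega)\leq\beta\text{ for all }j\geq j_0\}. \]
Suppose that $\theta_x(U)>0$, and let $\kappa_U$ be the distribution of $\sigma$ given $\omega\in U$. Then $\kappa_U\ll\kappa$. So by Proposition \ref{propBasic}(a), $O_{\nu,\kappa}(\sigma)=O_{\nu,\kappa_U}(\sigma)$ almost surely on the event $\omega\in U$.

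Each next-bit chance of $\kappa_U$ is a weighted average of the corresponding chances of the $\nu^{w,a(x,\omega)}$ with $\omega\in U$. So for large $j$, whatever the data, the error of $\nu$ against $\kappa_U$ is at most $2^{-j}$ at $t_j$, at most $\alpha$ on $I_j$, and at most $\beta$ on $J_j$. The last two coordinates of $O_{\nu,\kappa_U}$ are therefore at most $\alpha$ and $\beta$. If $\alpha=\beta=0$, then the errors are bounded by a fixed summable sequence. Coupling the two processes one bit at a time bounds $\Delta_n$ by the $n$th tail of its sum, so the first coordinate vanishes too.

There are only countably many sets $U$, and each $\omega\in\bigcup_NF_N$ lies in one with $\alpha=\beta=0$. It follows that $O_{\nu,\kappa}(\sigma)\leq o(\omega)$ in each coordinate, almost surely. This proves (\ref{eqOutcome}).

\emph{Imitation.} Let $M(x)$ be the set of finite mixtures of the sources $R_w(x)$, and put
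\[ G_n(\lambda,x)=\sum_{|w|=n}\lambda(w)\,R_w(x). \]
We check Definition \ref{defImitate}. Clause (i) holds because $G_n(\lambda,x)$ agrees with $\lambda$ on strings of length at most $n$. Clause (ii) follows from the claim and Proposition \ref{propBasic}(a). For (iii), let $\kappa\in M(x)$. For all large $j$, every string $v$ of length $t_j$ with $\kappa(v)>0$ has
\[ |\kappa(1\,|\,v)-\nu(1\,|\,v)|=(1-2^{-t_j})\,2^{-j}c_j(x), \]
since all components of the mixture that can produce $v$ give the same chance at $v$. So $\kappa$ determines $x$. For (iv), each member of $M(x)$ gives positive probability to all extensions of some string. It is thus missed by the map that keeps the first $n$ bits of a source and replaces all later bits by 0.
\end{proof}

\subsection{Parity}

\begin{theorem}[Parity]\label{thmParity}
Let $\mu$ and $\nu$ be forecasters and let $N\geq0$. There is a homeomorphism $h$ of $\PP$ such that for every source $\lambda$:
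\begin{enumerate}[(a)]
\item $\Rec_\nu(h(\lambda))=\Rec_\mu(\lambda)$;
\item $h(\lambda)$ and $\lambda$ give the same distribution to the first $N$ bits.
\end{enumerate}
In particular, $h$ carries each of the three success sets of $\mu$ onto the corresponding success set of $\nu$. If $\mu$ and $\nu$ are computable, then $h$ and $h^{-1}$ can be taken to be computable.
\end{theorem}

\begin{proof}
By Propositions \ref{propScript} and \ref{propImitate}, $\Rec_\mu$ and $\Rec_\nu$ are thin and imitate each other. So Proposition \ref{propIso} gives the case $N=0$.

For the general case, write $\lambda_w$ for the distribution under $\lambda$ of the remaining bits, given that the sequence begins with $w$. Write $w.\kappa$ for the source that produces $w$ and then a sequence drawn from $\kappa$. For each $w$ of length $N$, let $h_w$ satisfy (a) for the forecasters $\mu_w$ and $\nu_w$. Set
\[ h(\lambda)=\sum_{|w|=N}\lambda(w)\;w.h_w(\lambda_w), \]
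omitting terms with $\lambda(w)=0$. Each term has mass $\lambda(w)$ and can be computed when $\lambda(w)>0$, so $h$ is computable. Its inverse is given by the same formula with $h_w^{-1}$ in place of $h_w$. Clause (b) is clear. Clause (a) holds because $\Rec_\mu(\lambda)=\sum_w\lambda(w)\Rec_{\mu_w}(\lambda_w)$, and likewise for $\nu$.
\end{proof}

\begin{remark}
The truncation of errors at one half cannot be relaxed. The fair coin never errs by more than one half, whereas the forecaster that always gives chance $\frac13$ to a 1 errs by $\frac23$ throughout the sequence $111\ldots$. But this distinction is no comfort to the inductivist. Take $\nu$ to be the fair coin. Its untruncated long-run errors against $h(\lambda)$ are then distributed like the truncated errors of $\mu$ against $\lambda$. Up to relabelling, ignoring the data is at least as good as any other policy.\footnote{Compare the advantage of guessing the middle of the range under quadratic loss in \cite{wolpert2}.}
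\end{remark}

Theorem \ref{thmParity} yields a statement about average performance in which no particular prior is singled out.

\begin{corollary}\label{corPriors}
Fix a family of Borel priors on $\PP$ that is closed under push-forward by computable homeomorphisms. Draw a source from a prior in the family, and a data stream from the source. The set of distributions of outcomes that arise in this way is the same for all forecasting machines.
\end{corollary}

\begin{proof}
The outcome for $\mu$ under a prior $\Pi$ has the same distribution as the outcome for $\nu$ under the push-forward of $\Pi$ by $h$.
\end{proof}

\begin{remark}[Computable Sources]
A computable homeomorphism permutes the computable sources. It preserves effective meagreness, since it and its inverse carry basic open sets to effectively open sets, uniformly. So the notion that Belot uses to distinguish a machine's computable successes from its computable failures cannot distinguish one machine from another. Such a homeomorphism also changes the length $K(\lambda)$ of the shortest prefix-free program for a source by at most a constant. So Corollary \ref{corPriors} applies to the family of priors on computable sources whose weights are within a constant factor of $2^{-K(\lambda)}$. A preference for simplicity can rank forecasting machines only once it has been specified more finely than that.\footnote{For the sensitivity of universal priors to such choices in another setting, see \cite{leike}.}
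\end{remark}

We turn to the shape of the success sets themselves. Let $c_0=\{x\in Q:x_i\to0\}$.

\begin{theorem}[Normal Form]\label{thmNormal}
Let $L$ be any one of the three success sets of a forecaster $\mu$. There is a homeomorphism from $\PP$ onto $Q$ that carries $L$ onto $c_0$. It can be taken to be computable if $\mu$ is.
\end{theorem}

\begin{proof}
We apply Proposition \ref{propIso} to the indicator functions $1_L$ and $1_{c_0}$, with $*=0$. The first is thin by Proposition \ref{propScript}. The second is thin because $c_0$ is covered by the sets $\{x:|x_i|\leq\frac12\text{ for all }i\geq N\}$, which are missed by the maps that replace all late coordinates by $-1$.

To see that $1_L$ imitates $1_{c_0}$, use the following script on $Q$. Let $\Omega=Q\times[0,1]$, let $\theta_x$ be the product of the point mass at $x$ with Lebesgue measure, let $F_N=\{(y,r):|y_i|\leq r\text{ for all }i\geq N\}$, and let $p_N=q_N=\frac12$. Under $\theta_x$, the value of $o$ is $(1,\frac12,\frac12)$ with probability $\limsup|x_i|$ and is $(0,0,0)$ otherwise. A source with this record lies in $L$ just when $x\in c_0$. So the sets and maps given by Proposition \ref{propImitate} will serve.

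For the converse, use the script of Proposition \ref{propScript} to write $L=\bigcap_m\bigcup_NH_{m,N}$, where the $H_{m,N}$ are uniformly effectively closed and increase with $N$. For strong NC-learning take $H_{m,N}=\{\lambda:\theta_\lambda(F_N)\geq1-1/m\}$. For NC-learning take
\[ H_{m,N}=\Big\{\lambda:\int\max_{N\leq n\leq M}p_n\,d\theta_\lambda\leq\tfrac1m\ \text{ for all }M\geq N\Big\}, \]
and for weak NC-learning replace $p_n$ by $q_n$.

Define a computable map $\zeta:\PP\to Q$ as follows. The odd coordinates of $\zeta(\lambda)$ list the numbers $\frac1m\psi_i(\rho_{H_{m,N}}(\lambda))$, once for each triple $(m,N,i)$. Coordinate $2j$ is $2^{-j}c_j(\lambda)$. If $\lambda\in L$, then for each $m$ only finitely many of the listed numbers are non-zero. If $\lambda\notin L$, then for some $m$ infinitely many equal $1/m$. So $\zeta(\lambda)\in c_0$ just when $\lambda\in L$.

Let $M(\lambda)$ consist of the points of $Q$ that eventually agree with $\zeta(\lambda)$, and let $G_n(y,\lambda)$ take its first $n$ coordinates from $y$ and the rest from $\zeta(\lambda)$. Clauses (i) and (ii) of Definition \ref{defImitate} are immediate, and the even coordinates give (iii). Since $\zeta(\lambda)$ has no negative coordinates, the maps that replace all late coordinates by $-1$ give (iv).
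\end{proof}

\begin{corollary}\label{corCriteria}
Any success set of any forecaster can be carried onto any success set of any forecaster by a homeomorphism of $\PP$, even if the criteria differ. The homeomorphism can be taken to be computable if the forecasters are.
\end{corollary}

Noguchi \cite[p.~433]{noguchi} conjectured that the set of sources strongly NC-learned by a forecaster may be much smaller than the set it NC-learns. Belot showed that Baire category detects no such difference. By Corollary \ref{corCriteria}, no notion of size defined from the weak topology alone can detect one.

\subsection{Total Variation}\label{subsecTV}

Belot asks whether failure remains typical for other natural topologies on $\PP$. Two obvious candidates are the setwise topology, generated by the maps $\lambda\mapsto\lambda(A)$ for Borel $A$, and the finer topology of the total variation norm.

\begin{proposition}
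Each success set of a forecaster $\mu$ is nowhere dense in every topology that contains the setwise topology and is contained in the total variation topology.
\end{proposition}

\begin{proof}
Let each bit of $\sigma$ be one to which $\mu$, given the earlier bits, assigns chance at most one half. By Proposition \ref{propBasic}(a), $\mu$ does not weakly NC-learn any $\lambda$ with $\lambda(\{\sigma\})>0$. These sources form a set that is setwise open and dense in total variation.
\end{proof}

Parity of success also survives, although for a different reason. We use the theorem that a closed convex subset of a Banach space that is not locally compact is homeomorphic to an infinite-dimensional Hilbert space.\footnote{This is part of Theorem 3 of Banakh and Cauty \cite{bc}. The separable case is due to Dobrowolski and Toru\'nczyk.} The topological type of such a set is thus fixed by its \emph{density}, the least cardinality of a dense subset.

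\begin{theorem}\label{thmTV}
For any forecasters $\mu$ and $\nu$ there is a homeomorphism $h$ of $\PP$, in the total variation topology, such that for every $\lambda$ the three chances of success of $\nu$ against $h(\lambda)$ equal those of $\mu$ against $\lambda$.
\end{theorem}

\begin{proof}
The \emph{type} of an outcome is the number of its non-zero coordinates. Since the coordinates are non-increasing, the type determines which of them vanish. For $k=0,1,2,3$, let $D_k(\mu)$ be the set of sources against which the outcome for $\mu$ almost surely has type $k$.

Proposition \ref{propBasic}(a) has three consequences. Each $D_k(\mu)$ is convex. Members of different $D_k(\mu)$ are mutually singular, since a source absolutely continuous with respect to both would have two types. And conditioning on the type expresses any source as $\sum_kt_k\lambda_k$, where $\lambda_k\in D_k(\mu)$ and $t_k$ is the probability of type $k$. By singularity,
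\begin{equation}\label{eqNorm}
\Big\|\sum_kt_k\lambda_k-\sum_kt'_k\lambda'_k\Big\|=\sum_k\|t_k\lambda_k-t'_k\lambda'_k\|.
\end{equation}
So the summands $t_k\lambda_k$ are unique and depend continuously on the source, and each $D_k(\mu)$ is closed.

The set $D_0(\mu)$ is the set of probability densities in $L^1(\mu)$. It is separable, and contains the mutually singular sources obtained by conditioning $\mu$ on the strings $0^n1$. For the other types, consider the sources $\mu^{\varnothing,a}$ from the proof of Proposition \ref{propImitate}, and let $c\in(0,\frac12]$. Take $a_n=c/j$ on each $I_j$; or $a_n=c$ on each $I_j$; or $a_n=c$ on each $I_j\cup J_j$; and in each case take $a_n=0$ elsewhere. By (\ref{eqAzuma}), in each of the three families the statistics $S_{I_j}$ almost surely determine $c$ and distinguish the source from $\mu$. So the three families lie in $D_1(\mu)$, $D_2(\mu)$, and $D_3(\mu)$, respectively, and each consists of continuum-many mutually singular sources. As $\PP$ has the cardinality of the continuum, that is the density of each of these three sets.

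No $D_k(\mu)$ is locally compact, since each contains a bounded infinite separated set, which can be shrunk by convexity into any neighbourhood. So there are homeomorphisms $h_k:D_k(\mu)\to D_k(\nu)$. Put $h(\sum_kt_k\lambda_k)=\sum_kt_kh_k(\lambda_k)$. By (\ref{eqNorm}) and its analogue for $\nu$, this is a homeomorphism. It preserves the probability of each type.
\end{proof}

\noindent The proof also shows that Noguchi's intuition is correct for this topology. A forecaster's strong success set is separable, and its other two success sets are not.\footnote{For separability as the mark of strong learnability, see Ryabko \cite{ryabko}.} Total variation can tell the strongest criterion from the others, but it cannot tell one forecaster's successes from another's.

\section{Discussion}\label{secDiscuss}

That every forecaster typically fails left room for the hope that some fail less than others. There are many kinds of dense meagre set, and the successes of a sensible forecaster might have been more substantial than those of a foolish one by some finer topological or computational standard. Theorem \ref{thmParity} ends that hope for every standard that is invariant under computable homeomorphisms and looks only at records. Laplace's rule, its counter-inductive rival, and the forecaster that never attends to the data receive the same verdict from all such standards.

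This is compatible with one forecaster's dominating another. A success set can be enlarged, just as a countable dense set of reals can. But the enlarged set is a copy of the original, and sits in the space of sources in the same way.

What further structure would make a difference? Mixing does. An affine bijection of $\PP$ permutes the point masses, and Laplace's rule NC-learns the point mass on $000\ldots$ while the fair coin learns none. So the homeomorphism of Theorem \ref{thmParity} cannot in general be affine. Marking out a class of favoured sources also makes a difference, as the Bernoulli measures show. An argument that one forecaster is better in the long run than another must appeal to something of this sort, such as a distinguished prior, a distinguished class of sources, or the special standing of deterministic ones. The topology and the computability structure, which suffice to show that learning is hard, give no advice about how to go about it.

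\end{document}
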